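Claude

*Autonomous unpublished manuscript*

Article

# Seeding Without Knowing k: The Price Is ρ²

**Abstract:** The k-means++ algorithm never looks at $k$. It orders the input, and each prefix of the order serves as a set of centers. When the triangle inequality holds only up to a factor of $\rho$, its first center is a $2\rho$-approximation, while its first $k$ centers are an $O(\rho^2\log k)$-approximation. We ask for the best guarantee that *any* random ordering can give for every $k$, and prove that it is $\rho^{2\pm o(1)}$.
(i) A polynomial-time seeding rule has expected approximation factor $O(\rho^2\log^3(2\rho))$ for every $k$. The best previous bound that is independent of $k$ was $O(\rho^4)$, even with unlimited running time. (ii) No ordering does better than $\rho^2/2^{O(\sqrt{\log\rho})}$. For distances to the power of $r$, and for the class of M-estimators of log-log Lipschitz exponent $r$, the same proofs show that the optimal factor is $3^{r\pm o(r)}$.

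**Keywords:** Clustering, Seeding, Online median, Relaxed triangle inequality, M-estimators

---

## 1. Introduction

We begin with the cost functions that we study, the guarantees of k-means++ for them, and earlier work on clustering when $k$ is unknown. Our question and its answer follow in Section 2.

### 1.1. Clustering in ρ-metrics

The input is a set $P$ of $n$ weighted points and a symmetric cost function $f$. In the $k$-median problem we choose $k$ centers from $P$, and each point pays its weight times the cost of reaching its closest center.

Many useful costs are not metrics. Squared distances satisfy the triangle inequality only up to a constant factor, and so do robust losses such as the Huber loss and truncated squares. Statman, Rozenberg and Feldman [1] treat all of these as *$\rho$-metrics*, in which $f(x,z)\le\rho\,(f(x,y)+f(y,z))$. Their main examples are the M-estimators $f=g(\mathrm{dist})$ in which $g$ grows no faster than an $r$th power. We call these *$r$-estimators*; see Definition 1.

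### 1.2. Seeding

The k-means++ algorithm [2] repeatedly samples a new center, where the probability of a point is proportional to what it currently pays. By the analysis in [1], the expected approximation factor in a $\rho$-metric is at most $2\rho$ for one center and $O(\rho^2\log k)$ for $k$ centers. It is also shown in [1] that the first $k+m$ centers summarize the input for the $k$-median problem with $m$ outliers.

For $f=\mathrm{dist}^r$ with $r>2$, Kaplan and Naori [3] recently improved the bound $O(4^r\log k)$ of [2] to $O(3^r\log k)$. They also proved that k-means++ loses a factor of $\Omega(3^r)$ already for $k=2$. This lower bound concerns one sampling rule. It leaves open whether a better rule could keep, for every $k$, the factor $2^r$ that holds for a single center.

### 1.3. Clustering for unknown k

One run of k-means++ serves every value of $k$, and therefore every number $m$ of outliers. Finding an ordering with this property is the *online median* problem of Mettu and Plaxton [4]. They gave a greedy algorithm with a constant factor for metrics, and extended it to approximate metrics; see [5] for a simplified version that handles powers of distances. Better constants for metrics appear in [6–8].

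For relaxed metrics, the best bound that we know of is due to Chrobak, Kenyon, Noga and Young [6]. If the triangle inequality along paths of three edges holds up to a factor of $\lambda$, then there is an ordering with factor $O(\lambda^2)$. A $\rho$-metric has $\lambda=\rho^2$, which gives $O(\rho^4)$. Their argument for metrics, applied to the $\ell_r$ norm, gives $8^r$ for $f=\mathrm{dist}^r$. Both bounds assume that optimal solutions are available for all $k$. In polynomial time they are multiplied by the approximation factor for a known $k$, which is $O(3^r)$ for $r$th powers [9].

In the other direction, the star example of [4] gives lower bounds of order $\rho$ and $2^r$. For $k$-center, which is the limit $r\to\infty$ on a fixed input, the farthest-first ordering [10] has factor $2$. Lower bounds for orderings in that problem were studied by Kozma [11].

## 2. Our contribution

In [1], the second factor of $\rho$ and the factor of $\log k$ both appear when passing from one center to many. This suggests the following question: "which of these two losses is caused by k-means++, and which must be paid by every algorithm that does not know $k$?" We prove that the dependence on $k$ can be removed at a cost that is only polylogarithmic in $\rho$, and that the exponent of $\rho$ cannot be reduced.

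(i) An algorithm whose first $k$ centers have expected cost $O(\rho^2\log^3(2\rho))$ times the optimum, for every $k$. For $r$-estimators the factor is $O(3^rr^3)$. These centers are computed in $O(n^2(k+\log n))$ time. See Theorem 12.

(ii) Lower bounds of $\rho^2/2^{O(\sqrt{\log\rho})}$ and $3^r/2^{O(\sqrt r)}$ for every random ordering, regardless of running time. They also rule out every guarantee of the form $\rho^{2-\varepsilon}F(n)$ or $(3-\varepsilon)^rF(n)$, for any function $F$. See Theorem 17.

(iii) A single ordering that supports the reduction of [1] for all $k$ and $m$, with no factor of $\log(k+m)$, and a version whose running time is near-linear in $n$. See Corollaries 18 and 19.

| Cost function | Earlier range of the optimal factor | Our lower bound | Our upper bound |
|---|---|---|---|
| $\rho$-metric | $\Omega(\rho)$ to $O(\rho^4)$ | $\rho^2/2^{O(\sqrt{\log\rho})}$ | $O(\rho^2\log^3(2\rho))$ |
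| $r$-estimator | $\Omega(2^r)$ to $8^r$ | $3^r/2^{O(\sqrt r)}$ | $O(3^rr^3)$ |

In particular, the $r$th root of the optimal factor tends to $3$, although farthest-first achieves $2$ for $k$-center. This jump was observed in [3] for k-means++, and we show that no ordering avoids it. Our results concern the growth in $\rho$ and $r$. They do not improve the best constants for $r=1$ or $r=2$.

### 2.1. Greedy choice with a smooth cutoff

The $\log k$ in k-means++ comes from centers that are spent on cheap points while expensive clusters are still waiting. Like [4], our algorithm avoids this by first finding a small region of maximum value. The algorithm of [4] then descends through a chain of shrinking balls, and its analysis applies the triangle inequality many times. We instead draw one random point, as in k-means++, but only near the chosen region.

The difficulty is the boundary of the region. It may contain a peripheral point of an optimal cluster and exclude the heavy core of that cluster. This can recur at many scales, until the peripheral point is almost certain to be chosen. We therefore replace the indicator of the region by a Hölder continuous cutoff. The error at the boundary then decays geometrically over the scales. Such functions are a classical tool in the analysis of quasi-metric spaces [12–14].

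### 2.2. A cascade of forced centers

A light point next to a heavy core is the known bad case for D²-sampling [3,15], but an arbitrary algorithm need not choose such a point. Our lower bound forces it to. A center that is necessary for one value of $k$ becomes a poor center for the next value. The resulting shortage of good centers forces the algorithm to choose still lighter points, and so on, until a heavy point is left without a nearby center.

## 3. Triangular calculus with unequal sides

Throughout, $P$ is a finite set and $f:P^2\to[0,\infty)$ is symmetric with $f(p,p)=0$. For a non-empty $X\subseteq P$ let $f(p,X)=\min_{x\in X}f(p,x)$. We write $[k]=\{1,\dots,k\}$.

**Definition 1** ($\rho$-metric and $r$-estimator [1])**.** *For $\rho\ge1$, the pair $(P,f)$ is a $\rho$-metric if $f(x,z)\le\rho(f(x,y)+f(y,z))$ for all $x,y,z\in P$. For $r\ge1$, it is an $r$-estimator if $f=g(\mathrm{dist})$, where $\mathrm{dist}$ is a metric, $g$ is non-decreasing, $g(0)=0$, and $g(\Delta u)\le\Delta^rg(u)$ for all $u>0$ and $\Delta>1$.*

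To handle both families in one proof, we use an inequality that treats the two sides of a triangle differently.

**Definition 2** ($(A,B)$-metric)**.** *Let $2\le B\le A\le B^2$. The pair $(P,f)$ is an $(A,B)$-metric if all $x,y,z\in P$ satisfy*

$$f(x,z)\le B\max\{f(x,y),f(y,z)\},\tag{1}$$

$$f(x,z)\le\max\{A\,f(x,y),\ (A/B)\,f(y,z)\}.\tag{2}$$

*We denote $\ell=\log_2B\ge1$.*

**Lemma 3.** *A $\rho$-metric is a $(4\rho^2,2\rho)$-metric, and an $r$-estimator is a $(3^r,2^r)$-metric.*

**Proof.** In a $\rho$-metric, $f(x,z)\le2\rho\max\{f(x,y),f(y,z)\}$, which gives both (1) and (2). For an $r$-estimator, let $u=\mathrm{dist}(x,y)$ and $v=\mathrm{dist}(y,z)$. We have $u+v\le2\max\{u,v\}$ and $u+v\le\max\{3u,3v/2\}$. Applying $g$ to these inequalities gives (1) and (2), respectively. □

The cutoff is based on the following theorem of Frink [12]; see also [14].

**Lemma 4** (Frink)**.** *Let $V$ be a finite set, and let $\varphi:V^2\to[0,\infty)$ be symmetric and zero on the diagonal. Suppose that $\varphi(x,z)\le2\max\{\varphi(x,y),\varphi(y,z)\}$ for all $x,y,z\in V$. Then the shortest-path distance $\delta$ in the complete graph with edge lengths $\varphi$ satisfies $\varphi/4\le\delta\le\varphi$.*

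The usual statement assumes that $\varphi$ is positive off the diagonal. The version above follows by adding $\varepsilon$ to these values and letting $\varepsilon\to0$.

**Lemma 5** (Smooth cutoff)**.** *Let $(P,f)$ be an $(A,B)$-metric, $\emptyset\ne S\subseteq V\subseteq P$ and $d>0$. In $O(|V|^2)$ time we can compute a function $b:V\to[0,1]$ such that, for all $x,y\in V$:*

*(i) if $x\in S$ then $b(x)=1$;*

*(ii) if $b(x)>0$ then $f(x,S)\le d/B^5$;*

*(iii) $b(y)\le b(x)+2^7\,(f(x,y)/d)^{1/\ell}$.*

**Proof.** Since $B^{1/\ell}=2$, inequality (1) shows that Lemma 4 applies to $\varphi=f^{1/\ell}$ on $V$. Define

$$b(x)=\max\{0,\ 1-2^7\,\delta(x,S)/d^{1/\ell}\},$$

which is computed by one run of Dijkstra's algorithm. Claim (i) is immediate. If $b(x)>0$, then some $s\in S$ has $\varphi(x,s)\le4\delta(x,s)<d^{1/\ell}/2^5$. Raising this to the power of $\ell$ gives (ii). Claim (iii) holds since $|\delta(x,S)-\delta(y,S)|\le\delta(x,y)\le\varphi(x,y)$. □

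## 4. Seeding for every k

Let $w:P\to[0,\infty)$ be a weight function with non-empty support $V=\{p:w(p)>0\}$. For $Q\subseteq P$ let $w(Q)=\sum_{p\in Q}w(p)$ and $f(Q,X)=\sum_{p\in Q}w(p)f(p,X)$. The optimal cost is $f^*(P,k)=\min_{X\subseteq P,\,|X|=k}f(P,X)$. Running times count evaluations of $f$ and operations on real numbers.

**Definition 6** (Competitive ordering)**.** *For an ordering $y_1,\dots,y_n$ of $P$, let $Y_k=\{y_1,\dots,y_k\}$. A random ordering is $\alpha$-competitive if $E[f(P,Y_k)]\le\alpha f^*(P,k)$ for every $k\in[n]$.*

---

**Algorithm 1:** SMOOTH-SEEDING$(P,w,f,A,B)$; see Theorem 12.

**Input:** An $(A,B)$-metric $(P,f)$ and a weight function $w$ with support $V$.

**Output:** An ordering $y_1,\dots,y_n$ of $P$.

1. Set $D_1(p):=\max_{x,y\in P}f(x,y)$ for every $p\in V$.
2. **For** $t:=1$ to $n$, execute Lines 3–8.
3. For $c\in P$ and $d>0$, let $S_t(c,d):=\{p\in V:\ 2A\,f(p,c)\le d\le D_t(p)\}$.
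4. Find $(c_t,d_t)$ that maximizes $d\cdot w(S_t(c,d))$. Let $\Lambda_t$ be the maximum and $S_t:=S_t(c_t,d_t)$.
5. **If** $\Lambda_t=0$, let $y_t$ be any point that was not yet chosen, and skip to Line 8.
6. Let $b_t$ be the cutoff of Lemma 5 for $S_t$ and $d_t$, and let $h_t(p):=\min\{D_t(p),d_t\}$.
7. Sample $y_t\in V$ from $\pi_t(p):=w(p)h_t(p)b_t(p)/Z_t$, where $Z_t$ is the normalizing sum.
8. Set $D_{t+1}(p):=\min\{D_t(p),f(p,y_t)\}$ for every $p\in V$.

---

Any upper bound on $f$ may replace the maximum in Line 1. By (1), one such bound is $B\max_{y\in P}f(x,y)$ for an arbitrary $x\in P$.

We record a few immediate properties. For $t\ge1$ we have $D_{t+1}(p)=f(p,Y_t)$. Hence, by (1),

$$D_t(y)\le B\max\{f(x,y),D_t(x)\}\qquad\text{for all }x,y\in V,\tag{3}$$

and this also holds for the constant function $D_1$. The sets $S_t(c,d)$ shrink as $t$ grows, so $\Lambda_1\ge\Lambda_2\ge\dots\ge\Lambda_{n+1}$, where $\Lambda_{n+1}$ is defined by the same formula. Every $p\in V$ with $D_t(p)>0$ lies in $S_t(p,D_t(p))$, so $\Lambda_t=0$ only if $D_t$ vanishes on $V$.

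From now on, a *step* is an iteration with $\Lambda_t>0$. On $S_t$ we have $h_t=d_t$ and $b_t=1$, so

$$Z_t\ge\Lambda_t.\tag{4}$$

A point $x\in V$ is *exposed* at step $t$ if $b_t(x)>0$. The next lemma shows that a point is exposed at most once per scale.

**Lemma 7.** *If $x$ is exposed at step $t$, then $h_t(x)\ge d_t/B$. If $x$ is also exposed at a step $t'>t$, then $d_{t'}\le d_t/2$.*

**Proof.** By Lemma 5(ii), some $s\in S_t$ has $f(x,s)\le d_t/B^5$. By (3),

$$d_t\le D_t(s)\le\max\{d_t/B^4,\ B\,D_t(x)\}.$$

Hence $D_t(x)\ge d_t/B$, which proves the first claim.

For the second claim, let $M=\max\{d_t,d_{t'}\}$. Some $s'\in S_{t'}$ has $f(x,s')\le M/B^5$, so $f(s',s)\le M/B^4$ by (1). Therefore

$$f(s',c_t)\le\max\Big\{A\,f(s',s),\ \frac AB\,f(s,c_t)\Big\}\le\max\Big\{\frac{AM}{B^4},\ \frac{d_t}{2B}\Big\}\le\frac M{2B},\tag{5}$$

where the first inequality is (2), the second uses $s\in S_t$, and the third uses $A\le B^2$ and $B\ge2$. The sampled point $y_t$ is exposed at step $t$, so it is also within cost $M/B^4$ of a point of $S_t$. The calculation in (5) then gives $f(y_t,c_t)\le M/(2B)$. By (1),

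$$d_{t'}\le D_{t'}(s')\le f(s',y_t)\le M/2.$$

Thus $M=d_t$ and $d_{t'}\le d_t/2$. □

**Corollary 8.** *In every execution, for every $x\in V$ and $u\ge0$,*

$$\sum_{t:\ h_t(x)\le u}\Lambda_t\,\pi_t(x)\le4\ell\,w(x)\,u.$$

**Proof.** Only steps at which $x$ is exposed contribute, and by (4) each contributes at most $w(x)h_t(x)$. By Lemma 7, the values $d_t$ of these steps are at most $Bu$, and each is at most half of the previous one. The steps with $d_t\le u$ contribute at most $2w(x)u$ in total. At most $\ell+1$ steps have $u<d_t\le Bu$, and each contributes at most $w(x)u$. Finally, $\ell+3\le4\ell$. □

For the rest of this section, fix $k\in[n]$ and an optimal set $X^*$ of $k$ centers. Partition $V$ into $k$ *clusters*, possibly empty, according to the closest center in $X^*$. Let $a(p)=f(p,X^*)$. By (2), two points $x,y$ of the same cluster satisfy

$$f(x,y)\le\max\{A\,a(x),\ (A/B)\,a(y)\}.\tag{6}$$

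For $y$ in a cluster $Q$, define its *core* and its *harm* by

$$C(y)=\{x\in Q:\ a(x)\le a(y)/B\},\qquad H(y)=(A/B)\,a(y)\,w(C(y)).$$

The maximum in (6) is its second term for $x\in C(y)$ and its first term otherwise. Hence

$$f(Q,\{y\})\le A\,f(Q,X^*)+H(y).\tag{7}$$

A point $y$ is *deep* at step $t$ if $h_t(y)>2A\,a(y)$. A step $t\le k$ is a *hit* if $y_t$ is deep at step $t$ and its cluster had no earlier hit. Any other step $t\le k$ is a *miss*. Charging the clusters without a hit to the misses goes back to the analyses of k-means++ in [2,16]. Declaring some first samples from a cluster to be misses also appears in [3].

The following lemma is where the smoothness of the cutoff is used.

**Lemma 9.** $\displaystyle E\Big[\sum_{t\text{ is a hit}}H(y_t)\Big]\le257\,\ell A\,f^*(P,k)$.

**Proof.** Fix $y\in V$ whose core $C=C(y)$ is non-empty, and let $o\in X^*$ be the center of its cluster. Let $T$ be the set of steps $t\le k$ at which $y$ is both exposed and deep. Whether $t\in T$ is determined before $y_t$ is sampled.

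Let $t\in T$ and $x\in C$. By (6),

$$f(x,y)\le(A/B)\,a(y)<h_t(y)/B.\tag{8}$$

Since $h_t(y)\le D_t(y)$, inequalities (3) and (8) give $D_t(x)\ge h_t(y)/B$. Consequently,

$$h_t(y)\le B\,h_t(x).\tag{9}$$

We also have $2A\,a(x)\le2A\,a(y)/B\le h_t(y)/B$. Thus $C\subseteq S_t(o,h_t(y)/B)$, and the maximality of $\Lambda_t$ together with (4) gives

$$h_t(y)\,w(C)\le B\Lambda_t\le BZ_t.\tag{10}$$

Put $\kappa_t=2^7(2A\,a(y)/d_t)^{1/\ell}$. By Lemma 5(iii) and (8), $b_t(y)\le b_t(x)+\kappa_t$ for every $x\in C$. Therefore

$$w(C)\,\pi_t(y)\le\frac{w(y)}{Z_t}\sum_{x\in C}w(x)\,h_t(y)\,\big(b_t(x)+\kappa_t\big)\le B\,w(y)\,\big(\pi_t(C)+\kappa_t\big),\tag{11}$$

where the last inequality applies (9) to the terms with $b_t(x)$ and (10) to the terms with $\kappa_t$. We now sum the two terms of (11) over $T$.

**Bound on $\sum\pi_t(C)$.** Once a point of $C$ has been chosen, (8) gives $D_t(y)\le(A/B)a(y)$ at all later steps, so $y$ is never deep again. Hence at most one $t\in T$ has $y_t\in C$, and

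$$E\Big[\sum_{t\in T}\pi_t(C)\Big]=E\big[\,|\{t\in T:y_t\in C\}|\,\big]\le1.$$

**Bound on $\sum\kappa_t$.** Every $t\in T$ has $d_t\ge h_t(y)>2A\,a(y)$. By Lemma 7, the values $d_t$ at least double as we move backwards through $T$. Hence, in every execution,

$$\sum_{t\in T}\kappa_t\le2^7\sum_{i\ge0}2^{-i/\ell}\le256\,\ell,$$

where we used $2^{-u}\le1-u/2$ for $u=1/\ell\in(0,1]$.

The probability that $y$ is chosen at a hit is at most $E[\sum_{t\in T}\pi_t(y)]$. By (11) and the two bounds, this is at most $257\,\ell B\,w(y)/w(C)$. Multiplying by $H(y)$ gives $257\,\ell A\,w(y)a(y)$. A point with an empty core has no harm, so summing over $y$ proves the lemma. □

**Lemma 10.** $\displaystyle E\Big[\sum_{t\text{ is a miss}}\Lambda_t\Big]\le8\ell A\,f^*(P,k)+4\ell\,E\Big[\sum_{t\text{ is a hit}}H(y_t)\Big]$.

**Proof.** Let $M_t\subseteq V$ be the set of points whose choice would make step $t$ a miss. It is determined before $y_t$ is sampled, so the left-hand side is the expectation of

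$$\sum_{t\le k}\ \sum_{x\in M_t}\Lambda_t\,\pi_t(x).\tag{12}$$

We bound (12) in every execution, by splitting its terms into two cases.

**Case (i): $x$ is not deep at step $t$.** Corollary 8 with $u=2A\,a(x)$ bounds the sum of these terms by $\sum_x8\ell A\,w(x)a(x)=8\ell A\,f^*(P,k)$.

**Case (ii): $x$ is deep at step $t$.** Since $x\in M_t$, a point $y$ of the same cluster was chosen at an earlier hit. By (6),

$$2A\,a(x)<h_t(x)\le f(x,y)\le\max\{A\,a(x),\ (A/B)\,a(y)\}.$$

The maximum must be its second term. Hence $x\in C(y)$ and $h_t(x)\le(A/B)a(y)$. Applying Corollary 8 with $u=(A/B)a(y)$ to each $x\in C(y)$ bounds the terms of this cluster by $4\ell H(y)$. □

The next lemma bounds the cost of a cluster whether or not it had a hit.

**Lemma 11.** *Every cluster $Q$ satisfies $f(Q,Y_k)\le4A\,f(Q,X^*)+3\ell\,\Lambda_{k+1}$.*

**Proof.** Let $o$ be the center of $Q$, let $D=D_{k+1}$, and let $U=\{p\in Q:D(p)>4A\,a(p)\}$. The points of $Q\setminus U$ pay at most $4A\,f(Q,X^*)$. Suppose that $U\ne\emptyset$, and let $y\in U$ maximize $D$ over $U$. For $p\in U$, inequalities (3) and (6) give

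$$D(y)\le\max\{AB\,a(p),\ A\,a(y),\ B\,D(p)\}\le\max\{D(y)/4,\ B\,D(p)\}.$$

Since $D(y)>0$, we obtain $D(y)/B\le D(p)\le D(y)$. Moreover, $p\in S_{k+1}(o,u)$ for every $u\in[D(p)/2,D(p)]$. Hence

$$\sum_{p\in U}\frac{w(p)D(p)}2\le\int_{D(y)/(2B)}^{D(y)}w\big(S_{k+1}(o,u)\big)\,du\le\int_{D(y)/(2B)}^{D(y)}\frac{\Lambda_{k+1}}u\,du=\Lambda_{k+1}\ln(2B).$$

The lemma follows since $2\ln(2B)=2(\ell+1)\ln2\le3\ell$. □

**Theorem 12.** *Let $(P,f)$ be an $(A,B)$-metric and let $w$ be a weight function with support $V$. The output of Algorithm 1 is $O(A\log^3B)$-competitive. In particular, it is $O(\rho^2\log^3(2\rho))$-competitive for a $\rho$-metric, and $O(3^rr^3)$-competitive for an $r$-estimator. Its first $k$ centers can be computed in $O(n|V|(k+\log n))$ time.*

**Proof.** We claim that in every execution

$$f(P,Y_k)\le4A\,f^*(P,k)+\sum_{t\text{ is a hit}}H(y_t)+3\ell\sum_{t\text{ is a miss}}\Lambda_t.\tag{13}$$

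If $\Lambda_{k+1}=0$, the left-hand side is zero. Otherwise each of the first $k$ iterations is a hit or a miss. There are $k$ clusters and each has at most one hit, so the number of clusters without a hit equals the number of misses. Apply (7) to the clusters with a hit and Lemma 11 to the others. Since $\Lambda_{k+1}\le\Lambda_t$ for every miss $t$, we obtain (13).

Taking expectations and applying Lemmas 9 and 10 gives

$$E[f(P,Y_k)]\le\big(4+257\ell+3\ell\,(8\ell+1028\,\ell^2)\big)A\,f^*(P,k)=O(A\ell^3)\,f^*(P,k).$$

The two special cases follow from Lemma 3.

For the running time, note that raising $d$ to the smallest value of $D_t$ on $S_t(c,d)$ removes no point from this set. It therefore suffices to try $d\in\{D_t(p):p\in V\}$ in Line 4. For each $c\in P$, sort $V$ once by $f(\cdot,c)$. In each iteration, sort $V$ by $D_t$. For a fixed $c$, the point $p$ belongs to $S_t(c,d)$ exactly when $d\in[2Af(p,c),D_t(p)]$, so one sweep over the two sorted lists finds the best $d$ in $O(|V|)$ time. Including Lemma 5, an iteration takes $O(n|V|)$ time. □

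## 5. Lower bound for every ordering

One weighted set of points gives both of our lower bounds. We first list the properties that its costs should have, and then realize them by a power of a metric and by a $\rho$-metric.

Let $L\ge1$ be an integer, $\gamma>0$ and $\beta>1$. Put $N=2^L+1$, and for $0\le j\le L$ put

$$n_j=2^{L-j},\qquad\mu_j=\beta^{-j/L}.$$

The set $P$ consists of the following points, for $i\in[N]$, $j\in[L]$ and $s\in[n_j]$:

- *data points* $q_i$, of weight $1$;
- *data points* $p_{j,s,i}$, of weight $\mu_j/n_j$, which are said to be of *generation* $j$;
- *hubs* $c_0$, $c_{j,i}$ and $e_{j,s}$, each of a small weight $\varepsilon>0$.

*Row* $(j,s)$ is the set $\{p_{j,s,i}:i\in[N]\}$. *Column* $i$ consists of $q_i$ and all the points $p_{j,s,i}$. There are $N2^L$ data points, and $n=O(4^L)$.

**Definition 13** (Cascade)**.** *A function $f$ on this set is a $(\gamma,\beta)$-cascade if it is positive off the diagonal and the following hold for all $i,j,s$.*

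*(a) $f(q_i,c_0)\le1$, $\ f(q_i,c_{j,i})\le\mu_j$, $\ f(p_{j,s,i},c_{j,i})\le1$, and $f(p_{j,s,i},e_{j,s})\le\mu_L/\mu_j$.*

*(b) $f(p_{j,s,i},y)\ge\gamma$ for every data point $y$, except possibly for $q_i$, the points of row $(j,s)$, and the points of generation $j$ in column $i$.*

*(c) $f(q_i,y)\ge\gamma/\beta$ for every data point $y\ne q_i$.*

**Lemma 14.** *Let $f$ be a $(\gamma,\beta)$-cascade, and let $\varepsilon$ be sufficiently small. If a random ordering of $P$ is $\alpha$-competitive, then*

$$\alpha\ge\frac{\gamma}{\beta^{1/L}\,2^LN\,(L+2)^2}.$$

**Proof.** For $0\le j\le L$ let $k_j=2^{L+1}-2^{L-j}$, and let $k_{L+1}=N2^L$. This sequence is increasing. Define

$$X_0=\{c_0\}\cup\{e_{j',s}:j'\in[L],\,s\in[n_{j'}]\},$$

$$X_j=\{c_{j,i}:i\in[N]\}\cup\{e_{j',s}:j'\in[L]\setminus\{j\},\,s\in[n_{j'}]\}\qquad(j\in[L]).$$

There are $2^L-1$ rows, so $|X_j|=k_j$. By (a), under $X_j$ the points $q_i$ pay at most $N\mu_j$ in total. Generation $j$, if $j\ge1$, pays at most $N\mu_j$. Each other generation pays at most $N\mu_L\le N\mu_j$. The hubs pay $O(\varepsilon)$. For small $\varepsilon$, we thus have

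$$f^*(P,k_j)\le(L+2)N\mu_j\qquad(0\le j\le L).\tag{14}$$

Put $\tau=\gamma/(\beta^{1/L}2^LN(L+2))$. We prove that every fixed ordering has an index $j\in\{0,\dots,L+1\}$ with

$$f(P,Y_{k_j})\ge\tau f^*(P,k_j).\tag{15}$$

**Case (i): $Y_{k_{L+1}}$ contains a hub.** Then it omits a data point, so its cost is at least a positive number that does not depend on $\varepsilon$ or on the ordering. Choosing all the data points costs $O(\varepsilon)$. Hence (15) holds for $j=L+1$ when $\varepsilon$ is small.

**Case (ii): $Y_{k_{L+1}}$ contains only data points.** Let $j$ be the largest index in $\{0,\dots,L\}$ such that $Y_{k_j}$ meets every row of generation at most $j$. The index $0$ has this property, so $j$ exists. There are $2^L-2^{L-j}$ such rows, and

$$k_j-(2^L-2^{L-j})=N-1.$$

Hence at most $N-1$ points of $Y_{k_j}$ lie outside generations $1,\dots,j$. So there is a column $i$ in which $Y_{k_j}$ contains neither $q_i$ nor a point of generation greater than $j$.

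If $j=L$, then by (c) the point $q_i$ pays at least $\gamma/\beta=\gamma\mu_L$.

If $j<L$, then by the maximality of $j$, the set $Y_{k_{j+1}}$ misses a row of generation at most $j+1$. Since $Y_{k_j}\subseteq Y_{k_{j+1}}$, this is a row $(j+1,s)$, and $Y_{k_j}$ misses it too. Thus $Y_{k_j}$ contains none of the exceptions that (b) lists for $p_{j+1,s,i}$. This point pays at least $\gamma\mu_{j+1}/n_{j+1}$.

In both situations $f(P,Y_{k_j})\ge\gamma\mu_j/(\beta^{1/L}2^L)$, and (15) follows from (14).

The $L+2$ optima in (15) are positive, since $k_{L+1}<n$ and all the weights are positive. Therefore $\sum_{j=0}^{L+1}f(P,Y_{k_j})/f^*(P,k_j)\ge\tau$ for every ordering. Taking expectations gives $(L+2)\alpha\ge\tau$. □

**Lemma 15.** *There is a metric $\mathrm{dist}$ on $P$ such that $\mathrm{dist}^r$ is a $(3^r,2^r)$-cascade for every $r\ge1$.*

**Proof.** Let $\sigma_j=2^{-j/L}\in[1/2,1]$, so that $\mu_j=\sigma_j^r$. Let $\mathrm{dist}$ be the shortest-path metric of the graph with the following edges.

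| Edge | $q_i\,c_0$ | $q_i\,c_{j,i}$ | $p_{j,s,i}\,c_{j,i}$ | $p_{j,s,i}\,e_{j,s}$ |
|---|---|---|---|---|
| Length | $1$ | $\sigma_j$ | $1$ | $1/(2\sigma_j)$ |

Property (a) is immediate. Every edge joins a data point to a hub, so a shortest path between data points is a sequence of *moves* of two edges each. There are three kinds of moves:

- a *row move* inside a row of generation $j$, of length $1/\sigma_j\ge1$;
- a move between $q_i$ and $p_{j,s,i}$, of length $1+\sigma_j\ge3/2$;
- a move between $p_{j,s,i}$ and $p_{j,s',i}$, or between $q_i$ and $q_{i'}$, of length $2$.

Every move from $q_i$ has length at least $3/2$, which proves (c).

The exceptions in (b) are exactly the points that are reachable from $p_{j,s,i}$ in at most one move. Consider a shortest path to any other data point. If it has three or more moves, its length is at least $3$. Otherwise it has two moves, and they are not both row moves, since two row moves stay in the same row. If neither is a row move, the length is at least $3/2+3/2$. If one is a row move of generation $j'$, then the other has an endpoint of generation $j'$, so its length is at least $1+\sigma_{j'}$. The total is then at least $1/\sigma_{j'}+1+\sigma_{j'}\ge3$. This proves (b). □

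**Lemma 16.** *For every $\rho\ge2$ there is a $\rho$-metric on $P$ that is a $(\rho^2,\rho)$-cascade.*

**Proof.** We define a graph with two types of edges. The *short* edges form a clique on each set $\{q_i,c_{1,i},\dots,c_{L,i}\}$, and a clique on each row $(j,s)$ together with $e_{j,s}$. These cliques are disjoint. The *long* edges are $q_ic_0$ and $p_{j,s,i}c_{j,i}$. For $x\ne y$ let

$$f(x,y)=\begin{cases}1/\rho&\text{if }xy\text{ is a short edge},\\1&\text{if }xy\text{ is a long edge},\\\rho&\text{if }x,y\text{ are not adjacent but have a common neighbor},\\\rho^2&\text{otherwise.}\end{cases}$$

We verify $f(x,z)\le\rho(f(x,y)+f(y,z))$ for distinct $x,y,z$. If $xy$ or $yz$ is not an edge, the right-hand side is at least $\rho^2$. If both are edges and one is long, then $f(x,z)\le\rho$ and the right-hand side is at least $\rho$. If both are short, the three points lie in one clique and $f(x,z)=1/\rho$.

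Property (a) holds since $1/\rho=\mu_L\le\min\{\mu_j,\mu_L/\mu_j\}$. The neighbors of $p_{j,s,i}$ are the other points of its row, $e_{j,s}$ and $c_{j,i}$. The data points adjacent to these are among the exceptions in (b), so every other data point is at cost $\rho^2$. Finally, $q_i$ is adjacent only to hubs, which gives (c). □

**Theorem 17.** *For every integer $L\ge1$, every $\rho\ge2$ and every $r\ge1$, there are positively weighted inputs of $O(4^L)$ points with the following properties.*

*(i) The first is a $\rho$-metric in which every $\alpha$-competitive random ordering has $\alpha\ge\rho^{2-1/L}/2^{O(L)}$.*

*(ii) The second is the $r$th power of a metric, in which every $\alpha$-competitive random ordering has $\alpha\ge3^r\,2^{-r/L}/2^{O(L)}$.*

*In particular, the optimal factor is at least $\rho^2/2^{O(\sqrt{\log\rho})}$ for $\rho$-metrics, and at least $3^r/2^{O(\sqrt r)}$ for $r$-estimators.*

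**Proof.** Apply Lemma 14 to the cascades of Lemmas 16 and 15, and note that $2^LN(L+2)^2=2^{O(L)}$. For the last sentence take $L=\lceil\sqrt{\log_2\rho}\,\rceil$ and $L=\lceil\sqrt r\,\rceil$, respectively. □

If $L$ is a large constant, the size of the input stays fixed as $\rho$ or $r$ grows. Hence no extra factor that depends only on $n$ or $k$ can compensate for a smaller exponent of $\rho$, or for a base smaller than $3$.

## 6. Outliers and near-linear time

Let $f^*(P,k,m)$ be the minimum of $f(P\setminus O,X)$ over all $X,O\subseteq P$ with $|X|=k$ and $|O|=m$. The reduction of [1] projects the input on an approximate $(k+m)$-median, and its additive error is controlled by the cost of this projection. With k-means++, the bound on this cost contains a factor of $\log(k+m)$. Algorithm 1 removes this factor without knowing either parameter.

**Corollary 18.** *Let $(P,f)$ be an $(A,B)$-metric. The output of Algorithm 1 satisfies*

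$$E[f(P,Y_{k+m})]\le O(A\log^3B)\,f^*(P,k,m)$$

*for every $k\ge1$ and $m\ge0$ with $k+m\le n$.*

**Proof.** Adding the excluded points to the centers shows that $f^*(P,k+m)\le f^*(P,k,m)$, as observed in [1]. Now apply Theorem 12. □

If an upper bound $K$ on the number of centers is known, standard sensitivity sampling [17,18] makes the running time near-linear in $n$.

**Corollary 19.** *Let $(P,f)$ be an $(A,B)$-metric with positive weights, and let $2\le K\le n$. In $n\cdot(KB\log n)^{O(1)}$ time we can compute $y_1,\dots,y_K$ such that, for each $k\in[K]$, with probability at least $0.97$,*

$$f(P,Y_k)\le O(A\log^3B)\,f^*(P,k).$$

**Proof.** By (1), $(P,f)$ is a $B$-metric. By [1, Theorem 13], k-means++ uses $O(nK)$ evaluations of $f$ to return a set $G$ of $K$ centers such that, with probability at least $0.99$, $f(P,G)\le\alpha f^*(P,K)$ for an explicit $\alpha=O(B^2\log K)$. Assume that this event holds.

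Partition $P$ into cells according to the closest point of $G$. Let $p$ lie in a cell $R$, and let $X\subseteq P$ with $1\le|X|\le K$. Two applications of (1) give, for every $q\in R$,

$$f(p,X)\le B^2\big(f(p,G)+f(q,G)+f(q,X)\big).$$

Average over $q\in R$ according to $w$, and use $f(P,G)\le\alpha f(P,X)$. This gives $w(p)f(p,X)\le s(p)f(P,X)$, where

$$s(p)=B^2w(p)\left(\alpha\cdot\frac{f(p,G)+f(R,G)/w(R)}{f(P,G)}+\frac1{w(R)}\right)$$

and $0/0$ is read as $0$. The total is $\Sigma=\sum_ps(p)\le B^2(2\alpha+K)$.

Draw $M$ independent points with probabilities $s(p)/\Sigma$, and let each draw of $p$ add $w(p)\Sigma/(Ms(p))$ to a new weight $w'(p)$. The cost of $X$ under $w'$ has mean $f(P,X)$, and it is a sum of independent terms in $[0,\Sigma f(P,X)/M]$. Take $M=O(\Sigma K\log n)$. By Chernoff's bound and a union bound, with probability at least $0.99$ the two costs are within a factor of $2$ of each other for all of the at most $n^K$ sets $X$.

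Run $K$ iterations of Algorithm 1 on $(P,w')$. The support of $w'$ has at most $M$ points, so this takes $O(nM(K+\log n))$ time. By Theorem 12 and Markov's inequality, with probability at least $0.99$ the set $Y_k$ is an $O(A\log^3B)$-approximation under $w'$. Returning to $w$ loses a factor of at most $4$. □

## 7. Conclusion

The best factor that one random ordering can guarantee for every $k$ is $\rho^{2\pm o(1)}$ in $\rho$-metrics and $3^{r\pm o(r)}$ for $r$-estimators. Thus, among algorithms that do not know $k$, k-means++ has essentially the optimal dependence on the cost function, while its dependence on $k$ can be removed.

Three problems remain open. The first is to close the gap of $2^{O(\sqrt{\log\rho})}$ between our bounds. The second is to obtain our guarantee in the $O(nk)$ time of k-means++. The third concerns a single deterministic ordering that is good for all $k$ at once: our lower bounds apply to it, but our upper bound holds only in expectation for each $k$.
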